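# Learning under Mixed Random and Adversarial Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study PAC learning when a test point is perturbed both by nature and by an adversary, and counts as an error if the attack succeeds with probability above $\rho$. The learner competes with a class of VC dimension $d$, judged at a level $\sigma<\rho$. As this is a comparison of two tails, we approach it with the Quantile of Maxima (QoMax) that Baudry, Russac and Kaufmann designed for extreme bandits. The order of the moves decides what can be learned. (1) If nature moves first, every $\sigma<\rho$ suffices. With $\kappa=\rho/(\rho-\sigma)$, the sample complexity is $(d\log(e\kappa)+\log(1/\delta))/\varepsilon^2$ up to a factor $(\log\log\kappa)^2$, for arbitrary attack sets. (2) If the adversary may move first, all VC classes are learnable for $\rho>2\sigma$, while a class of dimension one is not learnable for $\rho<2\sigma$.

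## 1 INTRODUCTION

Robust learning asks for classifiers that remain correct when their input is perturbed. The usual models take the perturbation to be either worst-case or random, but both can act on the same input. An attacker may tamper with an already noisy measurement, or be assigned one of several threat models (Tramèr and Boneh, 2019). Noise may also be added after the attack, as in randomized smoothing (Cohen et al., 2019). We ask whether finite VC dimension still guarantees learnability, and at what cost.

Let $\mathcal H\subset\{0,1\}^{\mathcal X}$ have VC dimension $d\ge1$. Each $x$ comes with a nonempty family $\mathcal P(x)$ of distributions over nonempty subsets of $\mathcal X$. The adversary picks $P\in\mathcal P(x)$, nature draws an *attack set* $U\sim P$, and the adversary picks $z\in U$. For a data distribution $\mathcal D$, define
$$e(f;x,y)=\sup_{P\in\mathcal P(x)}P\big(\exists z\in U: f(z)\ne y\big),\qquad \mathcal R_\rho(f)=\mathcal D\{e(f;x,y)>\rho\}.$$
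We say that *nature moves first* if each $\mathcal P(x)$ has a single element $P_x$. The model is *purely random* if, in addition, attack sets are single points.

The learner knows $\mathcal H$ and $\mathcal P$ and may output any classifier. The *sample complexity* is the number of examples needed to ensure, for every $\mathcal D$ and with probability $1-\delta$,
$$\mathcal R_\rho(\hat f)\le\inf_{h\in\mathcal H}\mathcal R_\sigma(h)+\varepsilon .$$

Earlier guarantees fall into three groups.

1. **Worst-case perturbations.** Montasser et al. (2019) proved that VC classes are learnable, although not properly. Montasser (2026) reached linear dependence on $d$ by bagging, and Hanneke and Shaeiri (2026) obtained the optimal rates.
2. **Purely random perturbations.** This model is due to Robey et al. (2022). Raman et al. (2023) ruled out proper learning for $\sigma=\rho$. For $\gamma=\rho-\sigma>0$, they proved the bound $O\big((d\gamma^{-2}\log\frac1{\gamma\varepsilon}+\log\frac1\delta)/\varepsilon^2\big)$.
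3. **Related threshold losses.** In domain generalization, Dwork et al. (2025) found a dimension of order $d\log(1/\gamma)$ for an additive margin $\gamma$.

We know of no guarantee for the mixed model, and these methods do not directly give one. The last two groups rely on uniform convergence, which fails against an adversary. The first relies on majority votes, which can double the probability $e$.

In this paper we determine when this doubling can be avoided. Our starting point is the QoMax of Baudry et al. (2022). The maximum over a batch turns a rare event into one of constant probability, and a quantile over batches makes the comparison reliable. Here the number of batches depends only on the *ratio* of the two levels. Their scale affects only the batch size, which turns out to cost an improper learner nothing.

Section 2 reduces the problem to batches. Section 3 presents QoMax-Certify and our main theorem, for the case where nature moves first. Section 4 establishes the threshold $\rho=2\sigma$ for the general model, and the exact rate for the purely random one. Section 5 gives the lower bound and a summary.

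## 2 FROM TAILS TO BATCHES

To set measurability aside, $\mathcal X$ is countable and all distributions are discrete. Unless stated otherwise, $0\le\sigma<\rho<1$, $\kappa=\rho/\gamma$ and $\delta\le1/2$. We write $\lambda=\log(em/d)$ for $m\ge d$, and $C$ for constants that may change from line to line.

### 2.1 Comparing Batch Maxima

A *batch* is a nonempty set $B\subset\mathcal X\times\{0,1\}$. A classifier *passes* $B$ if its maximal 0–1 loss on $B$ is zero, and *fails* it otherwise.

When nature moves first, we build a batch from $(x,y)$ as the union of $n=\lfloor1/\rho\rfloor$ independent attack sets, all labeled $y$. A classifier with $e(f)=u$ fails it with probability $p(u)=1-(1-u)^n$.

Let $\sigma'=(\sigma+\rho)/2$ and $\tau=(p(\sigma')+p(\rho))/2$. The **QoMax loss** $\ell_b(f)$ is the quantile of order $1-\tau$ of $b$ independent batch maxima. It equals one exactly when $f$ fails more than $\tau b$ batches.

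**Lemma 1 (Comparison of batches).** *Fix an example and classifiers $f,h$.*

1. *If $e(h)\le\sigma$ and $e(f)>\sigma'$, then with probability at least $1/2$, one of $\lceil12\kappa\rceil$ independent batches is passed by $h$ and failed by $f$.*
2. *If $e(f)\le\sigma'$, then $\mathbb P(\ell_b(f)=1)\le e^{-b/(288\kappa^2)}$. The same bound holds for $\mathbb P(\ell_b(f)=0)$ if $e(f)>\rho$.*

*Proof.* On $[0,\rho]$ we have $p'\ge n(1-\rho)^{n-1}\ge1/(6\rho)$. Hence $p(\sigma')-p(\sigma)$ and $p(\rho)-p(\sigma')$ are at least $1/(12\kappa)$. The first gap gives part 1. The second gives part 2 by Hoeffding's inequality. ∎

### 2.2 Covers

Our learners first build lists of candidates, then compare them.

**Definition 1 (Cover scheme).** Let $\ell^\star$ and $\ell$ be binary losses, with $\ell$ observable. For $k\ge1$ and $m\ge K:=k+\log(1/\delta)$, put $\Gamma=K\log^3(em/K)$. A *cover scheme of complexity $k$* uses at most $3m$ examples to build a nonempty list $\mathcal F$ with $\log|\mathcal F|\le C\Gamma$. For each fixed $h\in\mathcal H$, with probability $1-\delta$, some $f\in\mathcal F$ must satisfy
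$$\mathbb P\big(\ell^\star(h)=0,\ \ell(f)=1\big)\le C\Gamma/m .$$

This is a one-sided form of the non-uniform covers of Hopkins et al. (2022). Chaining, in the spirit of Audibert and Bousquet (2007), removes the logarithms.

**Proposition 1 (Selection).** *Using a cover scheme at sizes up to $m$, and $O(m)$ examples in total, one can find $\hat f$ such that with probability $1-\delta$,*
$$\mathbb E\,\ell(\hat f)\le\inf_{h\in\mathcal H}\mathbb E\,\ell^\star(h)+C\sqrt{K/m}.$$

To verify Definition 1, we will use that for $K\ge d$,
$$\lambda\le\log(eK/d)\log(em/K),\qquad\text{hence}\qquad d\lambda^3\le C\Gamma. \tag{1}$$

### 2.3 Votes

A *vote* is an element of $\mathcal V$, the closed convex hull of $\mathcal H$ in the compact space $[0,1]^{\mathcal X}$. Its rounding is $[v]=\mathbf 1\{v>1/2\}$.

**Definition 2 (Test).** A *test* $L$ is the supremum of zero and of a family of maps $v\mapsto\int|v(z)-y|\,dQ(z,y)-c$, where $Q$ has mass at most one and $c\ge0$.

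Tests are convex, lower semicontinuous, $[0,1]$-valued and 1-Lipschitz in the sup norm. We identify a batch with the test $L_B(v)=\sup_{(z,y)\in B}|v(z)-y|$. If $[v]$ fails $B$, then $L_B(v)\ge1/2$.

For $\mathbf L=(L_1,\dots,L_N)$, let $\mathrm{val}(\mathbf L)=\min_{v\in\mathcal V}\frac1N\sum_iL_i(v)$. The next lemma adapts the bagging idea of Montasser (2026) to tests.

**Lemma 2 (Bagging).** *For $\eta\in(0,1)$, there are $N\in[d,Cd/\eta^3]$ and a map $\mathsf A$ from multisets of $N-1$ tests to $\mathcal V$ such that, for every $\mathbf L$,*
$$\frac1N\sum_{i=1}^NL_i\big(\mathsf A(\mathbf L_{-i})\big)\le\mathrm{val}(\mathbf L)+\eta .$$

Boosting turns it into a compression scheme, as in David et al. (2016).

**Lemma 3 (Compression of tests).** *Let $L_1,\dots,L_m$ be i.i.d. tests. There is a set of at most $e^{Cd\lambda^2}$ messages $M$, each naming at most $Cd\lambda$ indices and determining a vote $v_M$ from the named tests. For each $h\in\mathcal H$, with probability $1-\delta$, some $M$ satisfies*
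$$\mathbb P_L\big(L(h)=0,\ L(v_M)>2\eta\big)\le C\,\frac{d\lambda^2+\log(1/\delta)}m .$$
*Here $C$ depends only on $\eta$.*

Proposition 1 and Lemmas 2 and 3 are proved in Appendix A.

## 3 QoMax-Certify

Consider an array of $m$ i.i.d. rows, each made of $b$ batches, and write $B_a$ for the batch in cell $a$. By Lemma 1, we want a classifier that, on most rows, passes every batch passed by an unknown $h\in\mathcal H$.

Guessing these batches costs $b$ bits per row. Sauer's lemma does not reduce this cost, because failure patterns can be arbitrary even when $d=1$. We instead attach *witness* points to each batch, and discard the batch when $h$ errs on one of them. Sauer's lemma does apply to witnesses.

### 3.1 Algorithm

We describe an *encoder*, who knows the array and $h$, and a *decoder*, who reads only the rows named in the encoder's messages. They share a random seed, of which each step uses a fresh part. The learner runs the decoder on all possible messages.

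Set $\eta=1/20$ and $\beta=\sqrt{2/3}$, and take $N$ and $\mathsf A$ from Lemma 2.

**Witnesses.** Let $\mathbf B$ be a multiset of $N$ batches. Its value is that of a bi-affine game between $\mathcal V$ and tuples of finitely supported distributions on the batches. Since $\mathcal V$ is compact, the minimax theorem gives distributions $Q_{\mathbf B,B}$ on $B$ with
$$\frac1N\sum_{B\in\mathbf B}Q_{\mathbf B,B}(h'\text{ errs})\ge\mathrm{val}(\mathbf B)-\eta\qquad\text{for all }h'\in\mathcal H. \tag{2}$$
By averaging, equal batches receive equal distributions.

**Weights.** Each cell has a weight $u(a)\ge0$, computable from its own row and from what the decoder already knows. The encoder may privately declare rows *lost*. We write $\|u\|$ for the total weight outside lost rows.

For $r$ a power of two, Certify$(u,r)$ returns $r$ classifiers and $r$ witnesses per cell. From this output we define:

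- $\Psi(a)$, the product over the returned classifiers of $\beta$ if the classifier passes $B_a$, and $1/\beta$ if it fails;
- $I^g(a)$, the indicator that a classifier $g$ is correct on all returned witnesses of $a$.

> **Algorithm 1: Certify$(u,1)$**
>
> 1. The encoder draws $N-1$ rows independently, in proportion to their weights among rows not lost, and sends this multiset.
> 2. The decoder draws one cell for each of them, in proportion to $u$. Let $S$ be the resulting batches.
> 3. Return $f=[\mathsf A(S)]$ and, for each cell $a$, a witness drawn from $Q_{S+B_a,\,B_a}$ using the seed.

> **Algorithm 2: Certify$(u,2r)$**
>
> 1. Run Certify$(u,r)$.
> 2. *Check.* Let $q=2^{r+6}$. Use the seed to make $m$ independent draws, each consisting of a uniform row and $q$ cells drawn independently from it in proportion to $u$. The $rq$ witnesses of a draw, relabeled by $h$, form a batch and hence a test.
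> 3. The encoder sends the best message $M$ of Lemma 3 for these tests, and the labels of $h$ in the tests that $M$ names. Let $g=[v_M]$.
> 4. A row is declared lost if more than a fraction $1/q$ of its weight lies on cells having a witness where $g\ne h$.
> 5. Run Certify$(u\Psi I^g,r)$, where $\Psi$ and $I^g$ refer to the output of step 1. Return the outputs of both runs.

Draws from zero weights and malformed messages are resolved by any fixed rule. **QoMax-Certify** runs Certify$(1,T)$, where $T$ is the smallest power of two with $mb\,(0.95)^T\le d$. It outputs the majority of the $T$ classifiers.

Precise checks are expensive, so the recursion performs them rarely. A similar schedule appears in interactive coding (Schulman, 1992). Checking every round at full precision would cost $d\log^2b$.

### 3.2 Sample Complexity Analysis

In each round, either the vote passes most of the weight, or the witnesses refute a fixed share of it. The following lemma, proved in Appendix B, combines the two cases.

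**Lemma 4 (Decay of the weights).** *Conditionally on the past, Certify$(u,r)$ satisfies*
$$\mathbb E\,\|u\Psi I^h\|_{\rm end}\le(0.95)^{r+1}\,\|u\|_{\rm start},$$
*where the subscript indicates when lost rows are counted.*

Let $\chi(t)=\log(et)\,\log^2(e\log(et))$. Counting messages gives the next result, also proved in Appendix B.

**Proposition 2 (Covering an array).** *Let $k=d\chi(b)$, and let $m$ and $\Gamma$ be as in Definition 1. From $m$ rows one can build a list $\mathcal F$ with $\log|\mathcal F|\le C\Gamma$. For each $h\in\mathcal H$, with probability $1-\delta$, some $f\in\mathcal F$ satisfies*
$$\mathbb P\big(\text{a fresh row has a batch passed by }h\text{ and failed by }f\big)\le C\Gamma/m .$$

We can now state our main result.

**Theorem 1 (Nature first).** *If nature moves first, then for all $\sigma<\rho$ the sample complexity is at most*
$$C\,\frac{d\,\chi(\kappa)+\log(1/\delta)}{\varepsilon^2},$$
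*where $C$ is absolute. The learner only needs to draw attack sets from $P_x$.*

*Proof.* Give each example $b=\lceil12\kappa\rceil$ batches and apply Proposition 2. By Lemma 1(1), the resulting $f$ satisfies
$$\mathcal D\{e(h)\le\sigma,\ e(f)>\sigma'\}\le2C\Gamma/m.$$
Let $\bar m$ be the size at which Proposition 1 will be used. Take $\ell^\star(h)=\mathbf 1\{e(h)>\sigma\}$, and let $\ell$ be the QoMax loss on $\lceil288\kappa^2\log\bar m\rceil$ fresh batches. By Lemma 1(2), passing to $\ell$ adds at most $1/\bar m$ to the display. So we have a cover scheme of complexity $d\chi(b)\le Cd\chi(\kappa)$ at all sizes $m\le\bar m$. Lemma 1(2) also gives $\mathcal R_\rho(\hat f)\le\mathbb E\,\ell(\hat f)+1/\bar m$, and Proposition 1 concludes. ∎

With finitely many threat models, no slack is needed.

**Corollary 1 (All but $t$ attacks).** *Suppose each $x$ has $G$ attack sets, and an example is an error when more than $t<G$ of them contain a misclassified point. This loss is agnostically learnable from $C(d\chi(t+1)+\log(1/\delta))/\varepsilon^2$ examples, whatever $G$ is.*

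*Proof.* Let $P_x$ be uniform on the attack sets, $\sigma=t/G$ and $\rho=(t+\frac12)/G$. Then $\mathcal R_\sigma=\mathcal R_\rho$ and $\kappa=2t+1$. ∎

The case $t=0$ recovers the optimal agnostic rate for worst-case perturbations.

## 4 TAIL VOTES

### 4.1 When the Adversary Moves First

The learner can no longer build its batches, since the distribution to sample depends on the classifier under attack. We replace them by a single test.

Given $(x,y)$, form a distribution $Q$ by picking $P\in\mathcal P(x)$, conditioning $U\sim P$ on an event of probability at least $\rho$, and selecting a point of $U$, labeled $y$. The *tail test* $L^{\sigma,\rho}$ is the supremum of zero and of $\int|v(z)-y|\,dQ-\sigma/\rho$ over all such $Q$. It satisfies
$$e(h)\le\sigma\ \Rightarrow\ L^{\sigma,\rho}(h)=0,\qquad e([v])>\rho\ \Rightarrow\ L^{\sigma,\rho}(v)\ge\tfrac12-\tfrac\sigma\rho. \tag{3}$$
The first implication holds because conditioning inflates probabilities by at most $1/\rho$. For the second, condition on $[v]$ erring somewhere in $U$, and select such a point.

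**Theorem 2 (Threshold at two).**

1. *If $\rho>2\sigma$, the sample complexity of every model is at most $C(d+\log(1/\delta))/\varepsilon^2$, where $C$ depends only on $\sigma/\rho$.*
2. *If $\sigma\le\rho<2\sigma\le1$, there are a class of VC dimension one and a model with the following property. For every learner and sample size, some $\mathcal D$ has $\min_h\mathcal R_\sigma(h)=0$ and $\mathbb E\,\mathcal R_\rho(\hat f)\ge1/16$.*

*Proof of part 1.* Apply Lemma 3 to the tail tests with $\eta=(\frac12-\frac\sigma\rho)/3$. By (3) and (1), the classifiers $[v_M]$ form a cover scheme of complexity $d$ for $\ell^\star=\mathbf 1\{e>\sigma\}$ and $\ell=\mathbf 1\{e>\rho\}$. Proposition 1 concludes. ∎

Part 2 is proved in Appendix C. Below the threshold, the adversary can force any successful classifier to designate a single hypothesis, which removes the benefit of improper learning.

### 4.2 Purely Random Perturbations

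Without an adversary, the iterated logarithms of Theorem 1 can be removed.

**Theorem 3 (Purely random model).** *In a purely random model, the sample complexity is at most $C(d\log(e\kappa)+\log(1/\delta))/\varepsilon^2$, where $C$ is absolute.*

The proof, in Appendix C, combines three votes in the pattern of Schapire (1990).

## 5 OPTIMALITY

**Proposition 3 (Lower bound).** *Let $\sigma<\rho\le1/3$ and $\varepsilon,\delta\le1/100$. For each $d\ge1$, some class of VC dimension $d$ and some purely random model have sample complexity $\Omega\big((d\log(e\kappa)+\log(1/\delta))/\varepsilon^2\big)$.*

The proof is in Appendix D. It also shows that Theorem 1 cannot be extended to $\sigma=\rho\in(0,1/3]$.

Table 1 reports the term $D$ in the worst-case sample complexity $(D+\log(1/\delta))/\varepsilon^2$.

**Table 1.** Bounds on $D$, up to constants, for $\rho\le1/3$.

| Model | Upper bound | Lower bound |
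|---|---|---|
| Nature first | $d\,\chi(\kappa)$ | $d\log(e\kappa)$ |
| General, fixed $\rho/\sigma>2$ | $d$ | $d$ |
| General, $\rho/\sigma<2$ | none | $\infty$ |
| Purely random | $d\log(e\kappa)$ | $d\log(e\kappa)$ |
| Purely random (Raman et al., 2023) | $d\gamma^{-2}\log\frac1{\gamma\varepsilon}$ | none |

**Conclusion.** Finite VC dimension suffices under any relative slack when nature moves first, while a factor two is the threshold when the adversary may move first. We leave open the factor $(\log\log\kappa)^2$ in Theorem 1 and the boundary case $\rho=2\sigma$. The impossibility in Theorem 2 uses distributions with heavy atoms, so it does not apply to Gaussian smoothing. Our learners are not computationally efficient.

## A PROOFS OF SECTION 2

### A.1 Proof of Proposition 1

Round $K$ up to an integer and put $\varepsilon_0=\sqrt{K/m}$. We may assume $\varepsilon_0\le10^{-3}$. Fix $h$ with $R^\star:=\mathbb E\,\ell^\star(h)$ within $\varepsilon_0$ of the infimum.

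**Lists.** Let $J$ be the largest integer with $4^JK\le m$. For $0\le i\le J$, run the scheme at size $4^iK$ with failure probability $2^{-i}\delta$. The resulting lists satisfy $\log|\mathcal F_i|\le CK(i+1)^4$. With probability $1-2\delta$, each contains some $f_i^\star$ with
$$\mathbb P\big(\ell^\star(h)=0,\ \ell(f_i^\star)=1\big)\le\alpha_i:=C2^{-i}.$$
Here $\alpha_0\ge1$ and $\alpha_J\le C\varepsilon_0$.

**Selection.** A *chain* is a sequence $(f_0,\dots,f_j)$ with $j\le J$ and $f_i\in\mathcal F_i$. Put $g_0=\ell(f_0)$, $g_i=\ell(f_i)-\ell(f_{i-1})$ and $s_i=\varepsilon_02^{i/2}$. Then $\sum_is_i\le3.5\sqrt{\varepsilon_0}\le1/8$. With $\hat{\mathbb E}$ the mean over $m$ fresh examples, we output the last element of a chain minimizing
$$\mathrm{score}=\sum_{i\le j}\hat{\mathbb E}\big[g_i+s_i|g_i|\big].$$

For $|a|\le1/2$, we have $e^{-a-a^2}\le1-a$ and $e^{a+a^2}\le1+a+4a^2$. Apply these with $a=s_ig_i$, noting that $g_i^2=|g_i|$. By Markov's inequality, with probability $1-2e^{-x}$,
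$$\mathbb Eg_i-\frac{x}{s_im}\le\hat{\mathbb E}\big[g_i+s_i|g_i|\big]\le\mathbb Eg_i+4s_i\mathbb E|g_i|+\frac{x}{s_im}.$$
Take $x=x_i=CK(i+1)^4$ and a union bound over consecutive pairs. Since $\sum_ix_i/(s_im)\le C\varepsilon_0$, with probability $1-\delta$ all chains satisfy
$$\mathbb E\,\ell(f_j)-C\varepsilon_0\le\mathrm{score}\le\mathbb E\,\ell(f_j)+4\sum_{i\le j}s_i\mathbb E|g_i|+C\varepsilon_0. \tag{4}$$

**A good chain.** Let $\Delta_i=R^\star-\mathbb E\,\ell(f_i^\star)$, and let $j$ maximize $\Delta_i$. Then $\Delta_j\ge\Delta_J\ge-\alpha_J$. We also have $\mathbb E|\ell(f_i^\star)-\ell^\star(h)|\le2\alpha_i+\Delta_i$. Hence the chain $(f_0^\star,\dots,f_j^\star)$ has $\mathbb E|g_i|\le6\alpha_i+2\Delta_j^+$, and its score is at most
$$R^\star-\Delta_j+\Delta_j^++24\sum_is_i\alpha_i+C\varepsilon_0\le R^\star+C\varepsilon_0 .$$
The left side of (4) concludes, after rescaling $\delta$. ∎

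### A.2 Proof of Lemma 2

For every $k_0$-tuple of tests, fix a vote minimizing their average. Let $\mathsf A(S)$ be the mean of these minimizers over all $k_0$-tuples drawn from $S$ with replacement. Let $\bar v$ be the same mean for $\mathbf L$. At most a fraction $k_0/N$ of the tuples use index $i$, so $\|\bar v-\mathsf A(\mathbf L_{-i})\|_\infty\le k_0/N$.

Among the affine maps defining $L_i$, including zero, choose $\phi_i$ with $\phi_i(\bar v)\ge L_i(\bar v)-\eta/3$. Let $I$ be a uniform tuple of indices, with minimizer $v_I$. Write $\bar\phi$ and $\phi_I$ for the averages of the $\phi_i$ over $[N]$ and over $I$. Then
$$\bar\phi(\bar v)=\mathbb E\,\bar\phi(v_I)\le\mathbb E\,\phi_I(v_I)+\mathbb E\sup_{v\in\mathcal V}(\bar\phi-\phi_I)(v).$$

The first term is at most $\mathbb E\,\mathrm{val}(\mathbf L_I)\le\mathrm{val}(\mathbf L)$.

In the second term, the offsets $c$ cancel in expectation, and the supremum may be taken over $\mathcal H$. By Jensen's inequality, it can only increase if each sampled $Q_i$ is replaced by one draw from it, with missing mass giving loss zero. The uniform law for VC classes (Vershynin, 2018, Theorem 8.3.23) bounds the result by $C\sqrt{d/k_0}$.

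Taking $k_0=\lceil Cd/\eta^2\rceil$ and $N=\lceil3k_0/\eta\rceil$ concludes. ∎

### A.3 Proof of Lemma 3

We use the following form of the bound of Littlestone and Warmuth (1986).

**Lemma 5.** *Let $Z_1,\dots,Z_m$ be i.i.d. Suppose each $M$ in a finite set $\mathcal M$ names a fixed set of at most $s$ indices, and determines a binary function $\xi_M$ from the named variables. With probability $1-\delta$, for all $M$,*
$$\mathbb E_Z\,\xi_M(Z)\le\frac4m\Big(\sum_i\xi_M(Z_i)+s+\log\frac{|\mathcal M|}\delta\Big).$$

*Proof.* The claim is trivial if $s>m/2$. Otherwise, condition on the named variables, and let $W$ be the sum of $\xi_M$ over the others. Then $\mathbb Ee^{-W}\le\exp(-m\,\mathbb E_Z\xi_M/4)$. Apply Markov's inequality and a union bound. ∎

A message consists of $t=\lceil\lambda/\eta^2\rceil$ multisets of $N-1$ indices, and $v_M$ is the average of $\mathsf A$ over them. There are at most $\binom{m+N}{N}^t\le e^{Cd\lambda^2}$ messages.

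Let $\mathcal I=\{i:L_i(h)=0\}$. Tuples of tests from $\mathcal I$ have value zero. By Lemma 2 and exchangeability, $\mathbb E\,L_i(\mathsf A(S))\le\eta$ whenever $i$ and the elements of $S$ are drawn independently from a common distribution on $\mathcal I$. The minimax theorem then gives one distribution of $S$ with $\mathbb E\,L_i(\mathsf A(S))\le\eta$ for all $i\in\mathcal I$.

Draw $t$ multisets from it. By convexity and Hoeffding's inequality, each $i\in\mathcal I$ has $L_i(v_M)>2\eta$ with probability at most $e^{-2t\eta^2}\le d/m$. So some message has at most $d$ such indices, which is also true if $\mathcal I$ is empty. Lemma 5 concludes. ∎

## B PROOFS OF SECTION 3

### B.1 Proof of Lemma 4

Write $c=0.95$. We argue by induction, the case $\|u\|=0$ being trivial.

**One round.** The batches of $S$ are i.i.d. with law $u/\|u\|$, restricted to rows not lost. Let $a$ be one more independent cell with this law, and put $\nu=\mathbb E\,\mathrm{val}(S+B_a)$. By exchangeability, Lemma 2 and (2) give
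$$\mathbb E\,L_{B_a}(\mathsf A(S))\le\nu+\eta,\qquad\mathbb P\big(I^h(a)=0\big)\ge\nu-\eta .$$
Since $1/\beta=3\beta/2$, we have $\beta\le\Psi(a)\le\beta\big(1+L_{B_a}(\mathsf A(S))\big)$. Therefore
$$\mathbb E\big[\Psi(a)I^h(a)\big]\le\beta(1+\nu+\eta)-\beta(\nu-\eta)=1.1\,\beta\le c^2 .$$

**From $r$ to $2r$.** Index the outputs of the two runs by 1 and 2. Let $\|\cdot\|_0$, $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to the start, the end of step 4, and the end. Put $u'=u\Psi_1I_1^g$.

By step 4, outside lost rows, the cells where $I_1^g\ne I_1^h$ have $u$-weight at most $\|u\|_0/q$. As $\Psi_1,\Psi_2\le\beta^{-r}$,
$$\|u\Psi_1\Psi_2I_1^hI_2^h\|_2\le\|u'\Psi_2I_2^h\|_2+\beta^{-2r}\|u\|_0/q,$$
$$\|u'\|_1\le\|u\Psi_1I_1^h\|_1+\beta^{-r}\|u\|_0/q .$$
Apply the induction hypothesis to both runs. The expectation of the first left-hand side, divided by $\|u\|_0$, is at most
$$c^{2r+2}+2\beta^{-2r}/q=c^{2r+2}+\tfrac1{32}\big(\tfrac34\big)^r\le c^{2r+1}.$$
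The last step uses $c-c^2>1/32$ and $c^2>3/4$. ∎

### B.2 Proof of Proposition 2

Put $\Lambda=\log(eb)$, so that $T\le C(\Lambda+\lambda)$. Since $m\ge d\Lambda$, we also have $\log T\le C\lambda$.

**Number of messages.** Each of the $T$ calls to Algorithm 1 has at most $e^{Cd\lambda}$ possible messages.

For each $r\in\{1,2,4,\dots,T/2\}$, there are $T/(2r)$ checks following a run of length $r$. Such a check sends a message of Lemma 3 and the labels of at most $Cd\lambda rq$ points. By Sauer's lemma, these labels can be sent as an index among $e^{Cd(\lambda+r)}$ possibilities.

The logarithm of the number of complete transcripts is thus at most
$$CdT(\lambda^2+\log T)\le Cd(\Lambda+\lambda)\lambda^2. \tag{5}$$
Given the seed, a transcript names a fixed set of at most $CdT\lambda$ rows, and the output depends on no other row.

To compare (5) with $\Gamma$, let $w=K/d\ge\Lambda\log^2(e\Lambda)$. Then
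$$\Lambda\log^2(ew)\le2\Lambda\log^2(e\Lambda)+2\Lambda\log^2(w/\Lambda)\le4w.$$
Together with (1), this bounds (5) by $C\Gamma$.

**Errors on the array.** Fix the array. Call a cell *bad* if $h$ passes it and the output fails it. At least $T/2$ classifiers fail a bad cell, so it has $\Psi\ge1$. It also has $I^h=1$. By Lemma 4, the expected number of bad cells outside lost rows is at most $mb\,(0.95)^T\le d$.

Now consider one check. Conditionally on the past, its tests are i.i.d. and vanish at $h$. Integrating the tail bound of Lemma 3, the probability that $g$ fails a fresh test has expectation at most $Cd\lambda^2/m$. A test drawn from a row lost at this check is failed with probability at least $1-(1-1/q)^q\ge1/2$. So the check loses at most $Cd\lambda^2$ rows in expectation.

In total, the expected number of rows with a bad cell is at most $CdT\lambda^2\le C\Gamma$. By Markov's inequality, with probability at least $1/2$ over the seed, some transcript leaves at most $C\Gamma$ such rows.

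**Generalization.** Draw $\lceil\log_2(2/\delta)\rceil$ independent seeds, and let $\mathcal F$ contain the outputs for all seeds and transcripts. With probability $1-\delta/2$, one of them has at most $C\Gamma$ rows with a bad cell. Lemma 5, applied conditionally on the seeds at level $\delta/2$, concludes. ∎

## C PROOFS OF SECTION 4

### C.1 Proof of Theorem 2, Part 2

The domain contains points $t^+$ and $t^-$ for integers $t\ge0$, two points $\top$ and $\bot$, and the instances introduced below. For $s\ge1$, let
$$h_s(t^+)=\mathbf 1\{t\ge s\},\qquad h_s(t^-)=\mathbf 1\{t<s\},\qquad h_s(\top)=1,$$
and $h_s=0$ elsewhere. This class has VC dimension one.

All attack sets are single points. There are two kinds of examples.

- **$(x_0,0)$.** For each $t$, the family $\mathcal P(x_0)$ has the distribution with mass $\sigma$ on each of $t^+$ and $t^-$, and the rest on $\bot$. Every $h_s$ has $e=\sigma$.
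- **$(x_F,1)$**, for each nonempty finite set $F$ of positive integers. The family has the point masses at $0^-$ and $(\max F)^+$. For each $s\ge1$ outside $F$, it also has the distribution with mass $\sigma$ on each of $(s-1)^+$ and $s^-$, and the rest on $\top$. Every $h_s$ with $s\in F$ has $e=\sigma$.

**Every classifier designates a hypothesis.** Let $s(f)$ be the least $s\ge1$ with $f(s^-)=0$, or $1$ if there is none. We claim that if $e(f)\le\rho$ on both $(x_0,0)$ and $(x_F,1)$, then $s(f)\in F$.

As $\rho<2\sigma$, the first example forbids $f(t^+)=f(t^-)=1$. The second forces $f(0^-)=1$ and $f((\max F)^+)=1$, hence $f((\max F)^-)=0$. So $s=s(f)$ has $f(s^-)=0$ and $f((s-1)^-)=1$, which gives $f((s-1)^+)=0$. If $s\notin F$, then $e(f)\ge2\sigma$ on $(x_F,1)$, a contradiction.

**The hard distributions.** We finish as in the proper lower bound of Montasser et al. (2019). Given a sample size $m$, enumerate the subsets of $[4m]$ of size $2m$ as $E_1,E_2,\dots$, and put $F_i=\{s:i\in E_s\}$.

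Let $\mathcal D_s$ put mass $1/2$ on $(x_0,0)$, and spread the rest uniformly over the examples $(x_{F_i},1)$ with $i\in E_s$. Then $\mathcal R_\sigma(h_s)=0$. By the claim,
$$\mathcal R_\rho(\hat f)\ge|E_s\setminus E_{s(\hat f)}|/(4m),$$
where an out-of-range index denotes the empty set.

Draw $s$ uniformly. Given the sample, at least $m$ indices outside $E_{s(\hat f)}$ are unseen, and each belongs to $E_s$ with probability at least $1/4$. The expected risk is therefore at least $1/16$. ∎

### C.2 Proof of Theorem 3

We view $P_x$ as a distribution on $\mathcal X$ and use three independent samples of size $m$. Set $\eta=1/20$ and $r=\lceil16\kappa\rceil$. Each stage lists the classifiers $[v_M]$ of Lemma 3 for the following tests.

1. To list $f_0$, use the tail tests $L^{\rho,4\rho}$.
2. For each $f_0$, draw $r$ points per example from $P_x(\cdot\mid f_0\ne y)$. For each labeling of all these points by $\mathcal H$, list $f_1$ using the maximum of $L^{\rho,4\rho}$ and of the batch of $r$ labeled points.
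3. For each pair $(f_0,f_1)$, draw $r$ points per example from $P_x(\cdot\mid f_0\ne f_1)$. For each labeling by $\mathcal H$, list $f_2$ using the batches of labeled points.

No points are drawn when the conditioning event is null. The final list contains all the majorities $\mathrm{Maj}(f_0,f_1,f_2)$. By Sauer's lemma, its log-size is at most $C(d\lambda^2+d\log(e\kappa))$.

Fix $h$, follow the labelings given by $h$, and let $\alpha$ be the bound of Lemma 3 at level $\delta/3$. Consider the examples with $e(h)\le\sigma$. With probability $1-\delta$, we can make three successive choices.

- By (3), some $f_0$ has $e(f_0)\le4\rho$, outside a set of examples of mass $\alpha$.
- Some $f_1$ has $e(f_1)\le4\rho$ and $P_x(f_0\ne y,\,f_1\ne h)\le\gamma/2$, outside a further mass $2\alpha$. Indeed, a violation of the first bound is detected by (3). Under a violation of the second, each drawn point has $f_1\ne h$ with probability above $1/(8\kappa)$, so the test detects it with probability at least $1/2$.
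- On the remaining examples, $P_x(f_0\ne f_1)\le8\rho$. By the same argument, some $f_2$ has $P_x(f_0\ne f_1,\,f_2\ne h)\le\gamma/2$, outside a further mass $2\alpha$.

Suppose the majority errs at a point where $h$ is correct. Then either $f_0\ne y$ and $f_1\ne h$, or $f_0\ne f_1$ and $f_2\ne h$. Hence the majority has $e\le\sigma+\gamma=\rho$ on these examples, outside mass $5\alpha$. By (1), this is a cover scheme of complexity $d\log(e\kappa)$, and Proposition 1 concludes. ∎

## D PROOF OF PROPOSITION 3

Take $\theta>2\gamma$ with $2\sigma+\theta\le1$, and let $r=1+\lfloor\log_2(1+\sigma/\theta)\rfloor$. The domain contains $\top$, $\bot$, and a point $z_s$ for each $s\in\{0,1\}^r$. Let $h_s$ be the indicator of $\{\top,z_s\}$. This class has VC dimension one.

For $i\le r$, let $\mu_i$ put mass $\sigma$ on $\top$, mass $\theta$ on each $z_s$ with $s_i=1$, and mass $\sigma-(2^{r-1}-1)\theta\ge0$ on $\bot$. Its total mass is $2\sigma+\theta$. The instance $x_i^0$ is perturbed according to $\mu_i$, with the remaining mass on $\bot$. The instance $x_i^1$ is perturbed according to $\mu_i$, with the remaining mass on $\top$. Then
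$$e(h_s;x_i^y,y)=\sigma+\theta\,\mathbf 1\{s_i\ne y\}.$$

For any classifier $f$, the shared part $\mu_i$ gives
$$e(f;x_i^0,0)+e(f;x_i^1,1)\ge2\sigma+\theta>2\rho.$$
Define $\hat s_i=\mathbf 1\{e(f;x_i^1,1)\le\rho\}$. The loss of $f$ on $(x_i^y,y)$ at level $\rho$ is at least $\mathbf 1\{\hat s_i\ne y\}$. The loss of $h_s$ at level $\sigma$ is exactly $\mathbf 1\{s_i\ne y\}$.

Take the product of $d$ disjoint copies, which has VC dimension $d$. Through the map $(i,y)\mapsto(x_i^y,y)$, a robust learner yields an ordinary agnostic learner for all binary functions on $dr$ points. This needs $\Omega((dr+\log(1/\delta))/\varepsilon^2)$ examples (Anthony and Bartlett, 1999, Theorem 5.2).

Choosing $\theta=3\gamma$ gives $1+\sigma/\theta=(\kappa+2)/3$, so $r=\Omega(\log(e\kappa))$.

If $0<\sigma=\rho\le1/3$, then $\theta$ can be arbitrarily small. The union of the corresponding one-copy classes, on disjoint points $z_s$, still has VC dimension one, and no finite sample size suffices. ∎
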